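# A Short Convergence Proof for Fixed-Point Learning under Multi-Kernel Correntropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The maximum multi-kernel correntropy criterion (MMKCC) is a robust learning criterion built from Gaussian kernels with different widths and centers. Chen et al. showed that, above an explicit bandwidth threshold, its fixed-point algorithm is a contraction of an $\ell_1$ ball. Their proof differentiates a matrix inverse and combines four norm estimates. In this paper, the theorem is derived from a single estimate. The update and its partial derivatives are all weighted least-squares fits with the same weights, so one bound on such fits gives both invariance of the ball and contraction. The argument needs no additional hypothesis and allows smaller constants. Misprints in the original constants are corrected, and two examples show that the substantive corrections are unavoidable.

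**Index Terms**—Multi-kernel correntropy, fixed-point algorithm, contraction mapping, weighted least squares.

## I. INTRODUCTION

A basic question about any iterative learning method is whether it converges, and how fast. The question is delicate for robust criteria such as correntropy [1], whose resistance to outliers comes with a non-concave objective. Chen et al. [2] introduced the multi-kernel correntropy, together with a fixed-point algorithm (FP-MMKCC) for linear-in-parameter models. Their main theorem [2, Appendix A, Theorem 2] gives explicit bandwidths above which the update maps an $\ell_1$ ball into itself and has Jacobian norm at most a prescribed $\alpha<1$ on that ball.

This form of analysis goes back to work on single-kernel correntropy [3] and minimum error entropy [4], and it has been carried over to Kalman filtering [5], [6]. Other approaches reach different conclusions. Majorization arguments show that the objective improves monotonically at every bandwidth [7], [8], but monotonicity gives neither uniqueness nor a contraction factor. For a single kernel, the order of convergence is studied in [9], and a local contraction result is obtained in [10] by bounding the Jacobian at a fixed point.

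In the present work, we simplify the proof of the uniform bound in [2]. The ball, the thresholds and the lower bound on the weighted Gram matrix are taken from [2]–[4]. We combine them with a classical idea from regression diagnostics [11]: the derivative of a least-squares fit with respect to its weights is expressed through its residuals. Here this means that each column of the Jacobian solves the same linear system as the update, with new targets. The estimate that bounds the update therefore bounds the Jacobian as well.

Section II sets up the algorithm and proves this estimate, and Section III proves the theorem. Section IV explains the misprints in [2], two of which make the literal statement false. Section V concludes, and the Appendix records a by-product.

## II. THE FP-MMKCC ALGORITHM

### A. Definitions

Consider row vectors $h_j\in\mathbb R^{1\times L}$ and targets $t_j\in\mathbb R$, for $j=1,\dots,N$. The $m$ sub-kernels have centers $c_i$, bandwidths $\mu_i\sigma$ with $\mu_i,\sigma>0$, and mixture coefficients $\lambda_i\ge0$, not all zero. Let $\gamma'\ge0$ be the regularization parameter, and put $\gamma''=\sqrt{2\pi}\,\sigma^3\gamma'$.

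We use one index $n=(i,j)$ for each kernel–sample pair, and write

$$
h_n=h_j,\qquad \mu_n=\mu_i,\qquad a_n=\lambda_i/\mu_i^3,\qquad d_n=t_j-c_i .
$$

For $\beta\in\mathbb R^L$, the residuals, weights and Gram matrix are

$$
r_n(\beta)=d_n-h_n\beta,\qquad
w_n(\beta)=a_n\exp\Big(-\frac{r_n(\beta)^2}{2\mu_n^2\sigma^2}\Big),\qquad
M(\beta)=\sum_n w_n(\beta)h_n^Th_n+\gamma''I .
$$

The FP-MMKCC iteration is $\beta_k=f(\beta_{k-1})$, where

$$
M(\beta)f(\beta)=\sum_n w_n(\beta)\,d_n\,h_n^T. \tag{1}
$$

This is the linear system of [2, Eq. (18)] multiplied by $\sqrt{2\pi}\,\sigma^3$. The matrix $M(\beta)$ is invertible exactly when $\gamma'>0$ or the $h_j$ span $\mathbb R^{1\times L}$. We assume this throughout, since otherwise the algorithm is undefined. The map $f$ is then smooth on $\mathbb R^L$.

Fix $\delta>0$ and let $\mathcal B=\{\beta:\|\beta\|_1\le\delta\}$. By Hölder's inequality, every $\beta\in\mathcal B$ satisfies

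$$
|r_n(\beta)|\le\tau_n\le\rho_n,\qquad\text{where}\quad
\tau_n=\delta\|h_n\|_\infty+|d_n|,\quad \rho_n=\delta\|h_n\|_1+|d_n|. \tag{2}
$$

Norms of $h_n$ are vector norms. For a square matrix, $\|\cdot\|_1$ is the induced norm, which equals the largest $\ell_1$ norm of a column.

The constants of [2], corrected as described in Section IV, are

$$
\theta=\sum_n a_n\exp\Big(-\frac{\rho_n^2}{2\mu_n^2\sigma^2}\Big)h_n^Th_n,\qquad
\vartheta=\sum_n a_n|d_n|\,\|h_n\|_1,
$$

$$
\Theta=\sum_n\frac{a_n}{\mu_n^2}\rho_n\|h_n\|_1\Big(\delta\|h_n^Th_n\|_1+|d_n|\,\|h_n\|_1\Big)
=\sum_n\frac{a_n}{\mu_n^2}\rho_n\tau_n\|h_n\|_1^2. \tag{3}
$$

The last equality uses $\|h^Th\|_1=\|h\|_\infty\|h\|_1$. With $D(\sigma)=\lambda_{\min}(\theta)+\gamma''>0$, define

$$
\varphi(\sigma)=\frac{\sqrt L\,\vartheta}{D(\sigma)},\qquad
\psi(\sigma)=\frac{\sqrt L\,\Theta}{\sigma^2D(\sigma)},\qquad
\xi=\lim_{\sigma\to\infty}\varphi(\sigma). \tag{4}
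$$

Thus $\xi=0$ if $\gamma'>0$, and $\xi=\sqrt L\,\vartheta/\lambda_{\min}(\sum_n a_nh_n^Th_n)$ if $\gamma'=0$.

For $\delta>\xi$ and $0<\alpha<1$, the thresholds $\sigma^*$ and $\sigma^\dagger$ are defined by $\varphi(\sigma^*)=\delta$ and $\psi(\sigma^\dagger)=\alpha$. If $\varphi$ or $\psi$ vanishes identically, the corresponding threshold is taken to be $0$.

### B. Properties

**Property 1:** The thresholds are well defined. Moreover, $\varphi(\sigma)\le\delta$ for $\sigma\ge\sigma^*$, and $\psi(\sigma)\le\alpha$ for $\sigma\ge\sigma^\dagger$.

*Proof:* Each nonzero term of the positive definite matrix $\theta+\gamma''I$ is a fixed positive semidefinite matrix times a continuous function of $\sigma$ that increases strictly from $0$. Hence $D$ also increases continuously and strictly from $0$. Unless they vanish identically, $\varphi$ and $\psi$ therefore decrease continuously and strictly from $\infty$ to $\xi$ and to $0$, respectively. ∎

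The next property bounds the weighted fit to arbitrary real targets $y_n$.

**Property 2:** If $\beta\in\mathcal B$ and $M(\beta)x=\sum_n w_n(\beta)\,y_n\,h_n^T$, then

$$
\|x\|_1\le\frac{\sqrt L}{D(\sigma)}\sum_n a_n|y_n|\,\|h_n\|_1. \tag{5}
$$

*Proof:* By (2), $M(\beta)\succeq\theta+\gamma''I\succeq D(\sigma)I$. Since $0\le w_n\le a_n$,

$$
D(\sigma)\|x\|_2\le\|M(\beta)x\|_2\le\sum_n a_n|y_n|\,\|h_n\|_2 .
$$

Now use $\|x\|_1\le\sqrt L\,\|x\|_2$ and $\|h_n\|_2\le\|h_n\|_1$. ∎

## III. CONVERGENCE ANALYSIS

The two theorems are numbered as in [2]. Each is one application of Property 2.

**Theorem 1:** *Let $\delta>\xi$ and $\sigma\ge\sigma^*$. Then $\|f(\beta)\|_1\le\delta$ for every $\beta\in\mathcal B$.*

*Proof:* By (1), Property 2 applies with $y_n=d_n$. It gives $\|f(\beta)\|_1\le\varphi(\sigma)\le\delta$. ∎

**Theorem 2:** *Let $\delta>\xi$, $0<\alpha<1$ and $\sigma\ge\max\{\sigma^*,\sigma^\dagger\}$. Then every $\beta\in\mathcal B$ satisfies*

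$$
\|f(\beta)\|_1\le\delta\qquad\text{and}\qquad\|\nabla f(\beta)\|_1\le\alpha .
$$

*Proof:* The first bound is Theorem 1. For the second, write (1) in residual form:

$$
\sum_n w_n(\beta)\,r_n(f(\beta))\,h_n^T=\gamma''f(\beta).
$$

Apply $\partial_s$, the derivative in the $s$-th coordinate of $\beta$. With $h_{ns}$ denoting the $s$-th entry of $h_n$, we have $\partial_sw_n=w_nr_n(\beta)h_{ns}/(\mu_n^2\sigma^2)$ and $\partial_s[r_n(f(\beta))]=-h_n\partial_sf(\beta)$. Hence

$$
M(\beta)\,\partial_sf(\beta)=\sum_n w_n(\beta)\,y_n\,h_n^T,\qquad
y_n=\frac{r_n(\beta)\,r_n(f(\beta))}{\mu_n^2\sigma^2}\,h_{ns}. \tag{6}
$$

Both $\beta$ and $f(\beta)$ lie in $\mathcal B$, so (2) gives $|y_n|\le\rho_n\tau_n\|h_n\|_1/(\mu_n^2\sigma^2)$. Property 2 and (3) now give $\|\partial_sf(\beta)\|_1\le\psi(\sigma)\le\alpha$ for each column $\partial_sf$ of the Jacobian. ∎

Convergence follows in the usual way. Since $\mathcal B$ is convex, the mean value inequality shows that $f$ is an $\alpha$-contraction of the closed set $\mathcal B$ in the $\ell_1$ norm. By Banach's fixed-point theorem, $f$ has exactly one fixed point $\beta^*$ in $\mathcal B$, and

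$$
\|\beta_k-\beta^*\|_1\le\alpha^k\|\beta_0-\beta^*\|_1\qquad\text{for every }\beta_0\in\mathcal B .
$$

*Remark:* The proof in [2] writes $f=(\mathbf A+\gamma'I)^{-1}\mathbf B$ and differentiates the inverse. It then bounds $(\mathbf A+\gamma'I)^{-1}$, $\mathbf B$, $\partial_s\mathbf A$ and $\partial_s\mathbf B$ separately and reassembles the results. Because (6) has the same form as (1), the single estimate (5) replaces all four bounds.

*Remark:* The proof above gives more than was stated. By (2), $\rho_n$ may be replaced by $\tau_n$ in $\theta$, and $|y_n|\le\tau_n^2\|h_n\|_\infty/(\mu_n^2\sigma^2)$ in (6). Also, (5) was proved with $\|h_n\|_2$ in place of $\|h_n\|_1$. Both theorems therefore hold with $\vartheta$ and $\Theta$ reduced to

$$
\vartheta_0=\sum_n a_n|d_n|\,\|h_n\|_2,\qquad
\Theta_0=\sum_n\frac{a_n}{\mu_n^2}\tau_n^2\|h_n\|_\infty\|h_n\|_2 .
$$

For inputs with entries $\pm1$, for example, $\Theta_0\le L^{-3/2}\Theta$.

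## IV. CORRECTIONS AND EXAMPLES

The constants (3)–(4) are those that the argument of [2] yields once its misprints are removed. Two of the changes are notational and are settled by that argument itself. The undefined symbol $\lambda_r$ in $\varphi$ is $\gamma''$, as [2, Eq. (A.9)] shows. The constant $\xi$ is used there as the limit of $\varphi$, although its printed formula has $\mu_i$ for $\mu_i^3$ and mismatched indices. The other two changes affect the truth of the statement.

### A. The Dimension Factor

The factor $\sqrt L$ is printed as $\sqrt m$ in [2], whose appendix uses $m$ both for the size of the Jacobian and for the number of kernels. It must be read as the former.

To see this, take one kernel with $\lambda_1=\mu_1=1$ and $c_1=0$. Let $\gamma'=0$ and

$$
h_1=(1,0),\qquad h_2=(1,-2),\qquad t_1=1,\qquad t_2=0 .
$$

Every weighted fit interpolates these data, so $f\equiv(1,\tfrac12)^T$ for all $\sigma$. Here $\vartheta=1$ and $\lambda_{\min}(\sum_jh_j^Th_j)=3-\sqrt5$. With the factor $\sqrt1$, one would get $\xi=1/(3-\sqrt5)<1.31$. The radius $\delta=1.4$ would then be admissible, although $\|f\|_1=1.5$.

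### B. The Kernel Centers

The last factor of $\Theta$ is printed with $|t_j|$ in place of $|t_j-c_i|$. The center is present in the expression for $\mathbf B$ in [2, Eq. (A.8)], but is lost in the bound on its derivative in [2, Eq. (A.13)]. Without it the Jacobian bound fails.

Take $L=N=1$, $h_1=1$, $t_1=0$ and $\gamma'=0$. Use three kernels with

$$
\mu_i=1,\qquad (c_1,c_2,c_3)=(0,1,-1),\qquad (\lambda_1,\lambda_2,\lambda_3)=(0.99,\,0.005,\,0.005).
$$

Let $\delta=0.02$, $\alpha=0.002$ and $\sigma=1$. Then $\vartheta=0.01$, $D(1)>0.98$, and the printed $\Theta$ equals $\delta(\delta+0.01)=0.0006$. With either dimension factor, $1$ or $\sqrt3$, we get

$$
\xi<\varphi(1)<0.018<\delta,\qquad \psi(1)<0.0011<\alpha .
$$

The printed hypotheses therefore hold. However, $f(0)=0$ by symmetry, and (6) gives

$$
f'(0)=\frac{0.01\,e^{-1/2}}{0.99+0.01\,e^{-1/2}}>0.006>\alpha .
$$

## V. CONCLUSION

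The convergence theorem for FP-MMKCC was derived from one bound on weighted least-squares fits. Applied to the shifted targets, the bound shows that the ball is invariant. Applied to products of old and new residuals, it shows that the update is a contraction. This recovers the corrected thresholds of [2] for every admissible radius and contraction factor, with or without regularization.

## APPENDIX A
## A CONTRACTION CONDITION WITHOUT EIGENVALUES

The following consequence of (6) is not needed above. It shows that, once the ball is invariant, contraction can be guaranteed by comparing each bandwidth with its residual bound. Put

$$
q=\max_n\frac{\tau_n^2}{\mu_n^2\sigma^2},\qquad G=\sum_n a_nh_n^Th_n+\gamma''I,
$$

and write $\|v\|_P=(v^TPv)^{1/2}$ for a positive definite matrix $P$.

**Theorem 3:** *If $f(\mathcal B)\subseteq\mathcal B$ and $q\le4/5$, then $f$ is a contraction of $\mathcal B$ in the norm $\|\cdot\|_G$, with factor $qe^{q/4}<0.98$.*

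*Proof:* Fix $\beta\in\mathcal B$ and $v\in\mathbb R^L$. Set $M=M(\beta)$ and $u=\nabla f(\beta)v$. By (6), (2) and the Cauchy–Schwarz inequality,

$$
\|u\|_M^2=\sum_n w_n(\beta)\frac{r_n(\beta)r_n(f(\beta))}{\mu_n^2\sigma^2}(h_nu)(h_nv)\le q\,\|u\|_M\|v\|_M .
$$

Since $e^{-q/2}a_n\le w_n(\beta)\le a_n$, we have $e^{-q/2}G\preceq M\preceq G$. Thus

$$
\|u\|_G\le e^{q/4}\|u\|_M\le qe^{q/4}\|v\|_G ,
$$

and the mean value inequality on $\mathcal B$ gives the claim. ∎

## REFERENCES

[1] W. Liu, P. P. Pokharel, and J. C. Príncipe, "Correntropy: Properties and applications in non-Gaussian signal processing," *IEEE Trans. Signal Process.*, vol. 55, no. 11, pp. 5286–5298, 2007.

[2] B. Chen, Y. Xie, X. Wang, Z. Yuan, P. Ren, and J. Qin, "Multi-kernel correntropy for robust learning," arXiv:1905.10115.

[3] B. Chen, J. Wang, H. Zhao, N. Zheng, and J. C. Príncipe, "Convergence of a fixed-point algorithm under maximum correntropy criterion," *IEEE Signal Process. Lett.*, vol. 22, no. 10, pp. 1723–1727, 2015.

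[4] Y. Zhang, B. Chen, X. Liu, Z. Yuan, and J. C. Príncipe, "Convergence of a fixed-point minimum error entropy algorithm," *Entropy*, vol. 17, no. 8, pp. 5549–5560, 2015.

[5] J. Saha and S. Bhaumik, "Robust maximum correntropy Kalman filter," arXiv:2302.02694, 2023.

[6] S. Li, D. Shi, Y. Lou, W. Zou, and L. Shi, "Generalized multi-kernel maximum correntropy Kalman filter for disturbance estimation," arXiv:2310.19586, 2023.

[7] R. Yamasaki and T. Tanaka, "Kernel selection for modal linear regression: Optimal kernel and IRLS algorithm," arXiv:2001.11168, 2020.

[8] Z. Zeng, S. Li, D. Shi, and L. Shi, "Adaptive multi-kernel correntropy Kalman filter: A variational Bayesian approach," arXiv:2611.32679, 2026.

[9] A. R. Heravi and G. A. Hodtani, "Comparison of the convergence rates of the new correntropy-based Levenberg–Marquardt (CLM) method and the fixed-point maximum correntropy (FP-MCC) algorithm," *Circuits Syst. Signal Process.*, 2018, doi:10.1007/s00034-017-0694-3.

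[10] E. Uehara, "SHIFT: Robust double machine learning for average dose-response functions under heavy-tailed contamination," arXiv:2605.00176, 2026.

[11] D. A. Belsley, E. Kuh, and R. E. Welsch, *Regression Diagnostics: Identifying Influential Data and Sources of Collinearity*. New York: Wiley, 1980.
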